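# Limits of closed-loop prediction for reset control systems

Claude

*Autonomous unpublished manuscript*

### With two reset states, the open-loop higher-order describing functions determine neither the error nor stability

**Abstract.** Reset controllers are tuned by shaping their open-loop higher-order sinusoidal-input describing functions (HOSIDFs) and converting these into an estimate of the closed-loop error. The estimate is known to be inexact, and we ask how much a better formula could achieve. First, within a class of controllers with one reset state that contains the usual designs, the base-linear transfer function and the HOSIDFs determine all half-wave symmetric responses with two resets per period. Second, this fails without bound for two reset states. Take any stable plant of relative degree at least two, any frequency at which it does not vanish, and any two positive amplitudes. We construct two controllers of order at most nine with the same base-linear transfer function and the same HOSIDFs, of every order and at every frequency. Their steady-state errors at the chosen frequency are arbitrarily close to sinusoids with the two amplitudes. Both loops are stable, converge for this reference, and reset twice per period in steady state. Alternatively, one loop can be made unstable. No predictor based on these open-loop data is therefore accurate to within any finite factor, however small the harmonics of the error.

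## 1. Introduction

Loop-shaping is the preferred design method in precision motion control because the open-loop frequency response of a linear system fixes its closed-loop response. Reset elements, from the Clegg integrator [2] to the 'Constant-in-gain Lead-in-phase' (CgLp) element [3], offer less phase lag than linear filters of similar gain. Using them in the same workflow requires a corresponding passage from open loop to closed loop.

The describing function of a reset controller was computed in [4]. Saikumar, Heinen and HosseinNia [1] computed its HOSIDFs, in the sense of [5], for any number of reset states. They combined these with the base-linear transfer function and the plant to predict the closed-loop error. Their prediction assumes convergence, two resets per period and small higher harmonics. They proposed estimating its inaccuracy from the size of the harmonics and from how far the assumptions are violated.

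The prediction has since been used for design [10] and has been refined. Dastjerdi et al. [6] compute periodic responses from a state-space model, and Buitenhuis et al. [7] use an impulsive description. Zhang and co-workers [8, 9] account for the action of resets on the higher harmonics when there is one reset state. These refinements use the internal structure of the controller. To our knowledge, it has not been settled whether the open-loop data themselves contain enough information. The closest result for another model class is that of Sontag, Wang and Megretski [11], who show that step responses do not identify bilinear systems. Such a failure of identification would not answer the present question, since different controllers may give the same closed-loop response to every sinusoid.

In this paper, we show that the answer changes between one and two reset states.

- With one reset state and a mild spectral condition, the open-loop data determine the half-wave symmetric two-reset responses exactly (Theorem 3.1).
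- With two reset states, the same data are compatible with any two error amplitudes at a given frequency, and with both stability and instability (Theorem 4.4).
- Given any stable, convergent, nondegenerate two-reset loop whose error is not a pure sinusoid, four extra reset states rescale the error by approximately any positive factor without changing the data (Theorem 4.5).
- With five reset states, the gap persists for quadratically stable loops. In this case the periodic response is shown to be locally stable (Theorem 4.6).

The last three results concern one chosen frequency, and hold for every stable plant of relative degree at least two that does not vanish there.

We use the known splitting of a reset response into a base-linear part and an impulse-driven part [7, 12]. We also use a narrow resonator, as in adaptive feedforward cancellation [13], and analyse it by averaging and time-scale separation [14]. The estimates needed for reset systems are proved here. The main new ingredient is a pair of low-order reset elements that agree on every sinusoid but weight the $n$th harmonic of their input in the ratio $1:n^2$.

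Section 2 gives the preliminaries. Section 3 studies controllers with equal HOSIDFs, and Section 4 closes the loop. Section 5 draws the consequences for loop-shaping, and Section 6 concludes.

## 2. Preliminaries on reset control

### 2.1. Definition of reset controller

As in [1], a reset controller $\mathcal R$ is

$$
\dot x_R=A_Rx_R+B_Re,\qquad x_R(t^+)=A_\rho x_R(t)\ \text{ when } e(t)=0,\qquad u=C_Rx_R+D_Re, \tag{1}
$$

with $A_\rho=\operatorname{diag}(\gamma_i)$. The *reset states* are those with $\gamma_i\ne1$. Omitting the resets gives the base-linear transfer function $\mathcal R_{bl}(s)$. The loop is closed by

$$
\dot x_p=A_px_p+B_pu,\qquad e=r-C_px_p,\qquad P(s)=C_p(sI-A_p)^{-1}B_p .
$$

A solution resets only at zeros of $e$, finitely often on compact intervals, and at every simple zero after its initial time. Either convention at tangential zeros is allowed. Estimates are asserted for all solutions, on the intervals where they exist.

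### 2.2. HOSIDFs

Let $T=\pi/\omega$ and $E_T=e^{A_RT}$. A signal is *antiperiodic*, or half-wave symmetric, if a shift by $T$ changes its sign.

Suppose that $I+E_T$ and $I+A_\rho E_T$ are invertible, that $e$ is antiperiodic, and that resets occur at $t_0+kT$. Let $x_{bl}$ be the antiperiodic base-linear state. The difference $x_R-x_{bl}$ flows freely between resets. Hence there is a unique antiperiodic $x_R$, and its jump at $t_0$ is

$$
J=(I+E_T)(I+A_\rho E_T)^{-1}(A_\rho-I)\,x_{bl}(t_0). \tag{2}
$$

For $e=\sin\omega t$ and $t_0=0$, write $u=\sum_{n\ge1}\operatorname{Im}(H_n(\omega)e^{jn\omega t})$. The even HOSIDFs vanish. The Fourier series of the alternating train of jumps gives, for odd $n$,

$$
H_n(\omega)=\mathbf 1_{n=1}\mathcal R_{bl}(j\omega)+\frac{2j\omega}{\pi}\,C_R(jn\omega I-A_R)^{-1}J . \tag{3}
$$

See [1, 9, 12]. By the *open-loop data* we mean $\mathcal R_{bl}$ together with $H_n(\omega)$ for all $n$ and all $\omega$ at which they are defined. The prediction in [1] is a function of these data and $P$.

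### 2.3. Stability of reset systems

We call a reset system *uniformly quadratically stable* (UQS) if some positive definite quadratic form has a negative definite derivative along the unforced flow and is never increased by the reset map.

A UQS system is exponentially input-to-state stable for every sequence of reset instants. For a UQS controller, $A_R$ is Hurwitz and $A_\rho E_T$ is Schur for all $T>0$, so its HOSIDFs describe attracting steady states. Weighted sums of the quadratic forms show that series connections, parallel connections and sufficiently weak feedback preserve the property. A UQS closed loop is quadratically stable, which is the property tested by the $H_\beta$ condition [15].

### 2.4. Regular loops

A lower bound should concern loops that behave as the prediction method expects. Write $x=(x_R,x_p)$. For a $C^1$ signal, let $\|r\|=\sup(|r|+|\dot r|)$ over the interval in question. A loop is *regular at* $\omega$ if it meets the following conditions.

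***Condition 1 (stability):*** There are $K_0,\mu>0$ such that every solution on $[s,t]$, for every $C^1$ reference, satisfies
$$|x(t)|\le K_0e^{-\mu(t-s)}|x(s)|+K_0\|r\|.$$

***Condition 2 (two resets):*** For $r=\sin\omega t$ there is an antiperiodic solution $x_*$. Its error $e_*$ has exactly one zero per half period, and this zero is simple. The half-period map $x(s_0)\mapsto-x(s_0+T)$, with $e_*(s_0)\neq0$, has a Schur Jacobian at $x_*(s_0)$.

***Condition 3 (convergence):*** For all $\eta,M>0$ there are $\delta,L_0>0$ with the following property. If $|x(s)|\le M$, $t\ge s+L_0$ and $\|r-\sin(\omega\,\cdot)\|\le\delta$ on $[s,t]$, then $|x(t)-x_*(t)|\le\eta$, unless $t$ is within $\eta$ of a zero of $e_*$.

Condition 2 is a nondegenerate form of Assumption 2 of [1]. Condition 3 expresses Assumption 1 of [1] for this reference and its small perturbations. It does not assert convergence for arbitrary references.

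## 3. Reset controllers with equal HOSIDFs

### 3.1. One reset state

Let $\iota$ denote the first unit vector, and put $f(t)=\iota^{\mathsf T}e^{A_Rt}\iota$. Consider controllers such that

- $A_\rho=\operatorname{diag}(\gamma,I)$ with $|\gamma|<1$;
- $e^{A_Rt}$ converges as $t\to\infty$, and $f_\infty=\lim f(t)$ is $0$ or $1$.

This class contains all the controllers tested in [1]. The CgLp-PID controllers have $f_\infty=0$, and those with a reset integrator have $f_\infty=1$.

**Theorem 3.1.** *Let two controllers in this class have the same $\mathcal R_{bl}$, and the same $H_1$ and $H_3$ on an open interval of frequencies.*

*(a) At every frequency where their HOSIDFs are defined, they have the same antiperiodic response to every continuous antiperiodic input with one reset per half period. With any plant, they therefore give the same antiperiodic two-reset errors.*

*(b) If they have the same $\gamma$, or both have $f_\infty=0$, their outputs from rest agree for every input and every sequence of reset instants.*

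*Proof:* Put $F(s)=C_R(sI-A_R)^{-1}\iota$, $V(s)=\iota^{\mathsf T}(sI-A_R)^{-1}B_R$ and $f_0=f-f_\infty$. The output is the base-linear output plus the response of $F$ to impulses whose weights are the jumps $J_k$ of the first state. From rest,

$$
\frac{J_k}{1-\gamma}=-(Ve)(t_k)-\sum_{l<k}f(t_k-t_l)J_l . \tag{4}
$$

In the antiperiodic case, (2) reduces to the scalar jump $-(Ve)(t_0)/D(T)$, where

$$
D(T)=\frac1{1-\gamma}-\iota^{\mathsf T}(I+E_T)^{-1}E_T\,\iota=d+\sum_{k\ge1}(-1)^kf_0(kT),\qquad d=\frac1{1-\gamma}-\frac{f_\infty}2>0 .
$$

Mark the second controller with a tilde. By (3) and analyticity, for $n=1,3$ and all $\omega>0$,

$$
F(jn\omega)\operatorname{Im}V(j\omega)\,\tilde D(T)=\tilde F(jn\omega)\operatorname{Im}\tilde V(j\omega)\,D(T). \tag{5}
$$

Each of $V,\tilde V$ is strictly proper and stable apart from a possible simple pole at zero. Such a function is determined by its imaginary part on the axis. Indeed, if that part vanishes then the function is even, so it has no poles and is zero.

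If (5) vanishes identically, each controller thus has $F=0$ or $V=0$. Both then act as $\mathcal R_{bl}$, and the theorem holds.

Otherwise, dividing the two cases of (5) gives $(\tilde F/F)(3s)=(\tilde F/F)(s)$. A rational function with this property is a constant $a$. The rational function $a\operatorname{Im}\tilde V(j\omega)/\operatorname{Im}V(j\omega)$ then equals $\tilde D/D$. As $\omega\to0$, this approaches $\nu=\tilde d/d$ faster than any power of $\omega$, so it is constant. Therefore

$$
\tilde F=aF,\qquad a\tilde V=\nu V,\qquad \tilde D=\nu D,
$$

which proves (a).

The decaying exponential polynomial $q=\tilde f_0-\nu f_0$ now satisfies $q(T)=\sum_{k\ge2}(-1)^kq(kT)$. If $q\ne0$ had slowest decay rate $\sigma>0$, the right side would be $O(e^{-3\sigma T/2})$ and the left side would not. Hence $\tilde f_0=\nu f_0$.

If both limits $f_\infty$ vanish, then $f_0(0)=\tilde f_0(0)=1$ and $\nu=1$. If $\gamma=\tilde\gamma$, then $\nu=1$ follows from
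$$d-\tfrac12f_0(0)=\frac{1+\gamma}{2(1-\gamma)}\ne0 .$$
In either case $\tilde f=f$ and $\tilde\gamma=\gamma$, and (4) gives (b). ∎

Some extra condition is needed in (b). An integrator with reset value $\gamma$ has the same data as a Clegg integrator of weight $(1-\gamma)/(1+\gamma)$ in parallel with a linear integrator of the complementary weight. For $\gamma\ne0$, their first jumps from rest differ.

### 3.2. Two reset states

Let $v=Ve$, where $V$ is now a stable filter of relative degree three. Consider elements with output $g$ of the form

$$
\dot y=Ay,\quad \dot g=-g,\qquad\quad y^+=\Gamma y+\iota w,\quad g^+=g+y_N^+-y_N , \tag{6}
$$

where $y_N$ is the last entry of $y$ and resets occur at the zeros of $e$. The two elements we need are

$$
\mathcal S_A:\quad A=\begin{bmatrix}0&1\\-2&-3\end{bmatrix},\quad \Gamma=\operatorname{diag}(\tfrac13,0),\quad w=v,
$$

$$
\mathcal S_B:\quad A=\begin{bmatrix}-1&0&0\\1&-1&0\\0&1&-1\end{bmatrix},\quad \Gamma=\operatorname{diag}(-\tfrac13,1,0),\quad w=\frac4{\pi^2}\ddot v .
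$$

**Theorem 3.2.** *Both elements are UQS controllers of the form (1), with two reset states and zero base-linear transfer function. For an antiperiodic input with resets at $t_0+kT$, their antiperiodic outputs are*

$$
g(t)=\frac{J\,e^{-(t-t_0)}}{1+z}\quad(t_0<t<t_0+T),\qquad z=e^{-T}, \tag{7}
$$

*with the respective jumps*

$$
J_A=m(T)\,v(t_0),\qquad J_B=-m(T)\,\frac{\ddot v(t_0)}{\omega^2},\qquad m(T)=-\frac{6z(1-z)}{(1+z)(3-z)}\neq0. \tag{8}
$$

*In particular, $\mathcal S_A$ and $\mathcal S_B$ have the same open-loop data.*

*Proof:* Use the states of $V$ together with $q=y-\iota w/(1-\Gamma_{11})$ and $g-y_N$. Then $q^+=\Gamma q$ and the other states do not jump. Both $w$ and $\dot w$ are linear in $e$ and the states of $V$, so the element has the form (1). Without resets, $y$ and $g$ remain zero from rest.

For $\mathcal S_A$, the form $2q_1^2+q_1q_2+q_2^2$ has unforced derivative $-2q_1^2-3q_1q_2-5q_2^2$, which is negative definite. The form is at least $\frac74q_1^2$ before a reset and equals $\frac29q_1^2$ after it. For $\mathcal S_B$, use $|q|^2$, since $A+A^{\mathsf T}<0$. The remaining blocks are stable and in series, so both elements are UQS.

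Let $y^+$ be the antiperiodic state just after $t_0$. It solves $(I+\Gamma e^{AT})y^+=\iota w(t_0)$. Since $y_N^+=0$, the jump of $g$ is $(e^{AT}y^+)_N$.

For $\mathcal S_A$, the first column of $e^{AT}$ is $(2z-z^2,\,-2z+2z^2)^{\mathsf T}$. Hence

$$
y_1^+=\frac{3w}{(1+z)(3-z)},\qquad J_A=-2z(1-z)y_1^+=m(T)\,w .
$$

For $\mathcal S_B$,

$$
y_1^+=\frac{3w}{3-z},\qquad y_2^+=-\frac{zT}{1+z}y_1^+,\qquad J_B=z\Big(\frac{T^2}2y_1^++Ty_2^+\Big)=-\frac{T^2}4m(T)\,w .
$$

Substituting $w$ and $T=\pi/\omega$ gives (8), and antiperiodicity gives (7). If $e=\sin\omega t$, then $\ddot v=-\omega^2v$, so the two outputs coincide for every $\omega$. ∎

By (8), the $n$th harmonic of the input contributes $n^2$ times as much to $J_B$ as to $J_A$. An open-loop test only presents $n=1$. The next lemma ensures that the differences from higher harmonics do not cancel.

**Lemma 3.3.** *Let $\omega=1$. Let $\psi$ be continuous and antiperiodic, with a nonzero harmonic of order at least three. Fix $t_0$ and $k\in\{0,1\}$, and put*

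$$
V_{k,b}(s)=\frac{(s^2+1)^k}{(s+b)^{3+2k}} .
$$

*For all $b>0$ outside a discrete set, the antiperiodic signal $v=V_{k,b}\psi$ satisfies $v(t_0)+\ddot v(t_0)\ne0$.*

*Proof:* In terms of the Fourier coefficients of $\psi$, this number is
$$\sum_n\frac{(1-n^2)^{k+1}\psi_ne^{jnt_0}}{(jn+b)^{3+2k}}.$$
The terms are $O(|\psi_n|/|n|)$, so the series defines a meromorphic function of $b$. It has a pole at $-jn$ whenever $|n|\ge3$ and $\psi_n\neq0$. It is therefore not identically zero. ∎

## 4. Sensitivity of loops with equal HOSIDFs

Throughout this section, **$A_p$ is Hurwitz, $C_pB_p=0$ and $P(j\omega)\ne0$.** The model of the positioning stage in [1] meets these requirements at every frequency. Note that $\dot e=\dot r-C_pA_px_p$ is continuous.

In the lemmas and proofs we rescale time so that $\omega=1$. The *first harmonic* of a real or complex antiperiodic signal $h$ is $\frac1\pi\int_0^\pi2je^{-jt}h(t)\,dt$. For the signal (7) it equals

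$$
G=\frac{2j}{\pi(1+j)}\,Je^{-jt_0}. \tag{9}
$$

### 4.1. Two auxiliary results

**Lemma 4.1.** *Let $\mathcal S$ be a UQS controller.*

*(a) Attaching $\mathcal S$ to a regular loop, with input $e$ and unused output, gives a regular loop.*

*(b) For small $\varepsilon$, the loop with controller $\varepsilon\mathcal S$ is regular, with $K_0,\mu$ independent of $\varepsilon$. Its error $e_*$ tends to $\sin t$ in $\|\cdot\|$ as $\varepsilon\to0$.*

*Proof:* Suppose the input of $\mathcal S$ is within $\delta$, in $\|\cdot\|$, of an antiperiodic signal with exactly one zero per half period, that zero being simple. For small $\delta$ there is exactly one reset near each zero, displaced by $O(\delta)$. The half-period map of $\mathcal S$ then differs by $O(\delta)(1+|x_R|)$ from an affine map with Schur linear part. Its state therefore comes within $O(\delta)$ of the antiperiodic response, except at times within $O(\delta)$ of the zeros. The time needed depends only on $\delta$ and a bound on the initial state.

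In (a), Condition 1 holds for the cascade, and the Jacobian in Condition 2 is block triangular. In Condition 3, closeness of $x_p$ extends across the excepted times because $\dot x_p$ is bounded. Thus $\|e-e_*\|$ becomes small, and the preceding paragraph applies.

In (b), the loop is UQS uniformly in small $\varepsilon$, which gives Condition 1. At $\varepsilon=0$, the half-period map has a fixed point with a block triangular Schur Jacobian. By the implicit function theorem for the reset instant, this map is analytic in the state and in $\varepsilon$. It is therefore a contraction on a fixed neighbourhood for all small $\varepsilon$. This gives Condition 2 and the limit of $e_*$.

If $\|r-\sin\|\le\delta$, every solution eventually has $x_p=O(\varepsilon)$, and so $\|e-\sin\|=O(\varepsilon+\delta)$. By the first paragraph, its half-period samples enter that neighbourhood and remain there. The perturbation of $r$ changes the contraction by $O(\delta)$, which gives Condition 3. ∎

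**Lemma 4.2.** *Let*
$$\Psi_\kappa(R,x)=\big(R+\kappa\varphi(R,x,\kappa),\ \Phi(R,x,\kappa)\big),$$
*with $\varphi,\Phi$ real analytic near $(R_0,x_0,0)$. Suppose that*

- *$\Phi(R,\cdot,0)$ has an analytic family of fixed points $\chi(R)$, with $\chi(R_0)=x_0$ and a Schur Jacobian there;*
- *$\bar\varphi(R)=\varphi(R,\chi(R),0)$ vanishes at $R_0$ and has a Hurwitz Jacobian there.*

*Then there is a neighbourhood $U$ of $(R_0,x_0)$, independent of $\kappa$, on which $\Psi_\kappa$ contracts distances in a suitable metric for all small $\kappa>0$. It has a fixed point with Schur Jacobian, which tends to $(R_0,x_0)$ as $\kappa\to0$.*

*Proof:* Use the coordinates $(R,y)$ with $y=x-\chi(R)$, and keep the names $\varphi,\Phi$. Then $\Phi(R,0,0)=0$. The implicit function theorem, applied to $\varphi=0$ and $\Phi=y$, gives the fixed point.

Choose norms and $\sigma>0$ such that, at the base point, $|I+\kappa\varphi_R|\le1-3\sigma\kappa$ for small $\kappa$ and $|\Phi_y|\le1-3\sigma$. Choose $\Lambda>0$ with $|\varphi_y|\le\sigma\Lambda$ nearby. On a small convex neighbourhood, and for small $\kappa$,

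$$
|I+\kappa\varphi_R|\le1-2\sigma\kappa,\qquad|\Phi_y|\le1-2\sigma,\qquad|\Phi_R|\le\sigma/\Lambda .
$$

In the norm $|R|+\kappa\Lambda|y|$, the Jacobian of $\Psi_\kappa$ then has norm at most $1-\sigma\kappa$. ∎

### 4.2. A regular loop with a narrow resonator

Let $h$ be a complex linear combination of $e$ and the controller states. We add two real non-reset states, written as one complex state $\zeta$, and replace the controller output $u$ by $u_{\rm new}$:

$$
\dot\zeta=(j-\kappa)\zeta+2j\kappa h,\qquad u_{\rm new}=u-\operatorname{Im}\frac{\zeta}{P(j)} . \tag{10}
$$

Put $\Pi=(jI-A_p)^{-1}B_p/P(j)$ and $\tilde x_p=x_p+\operatorname{Im}(\Pi\zeta)$. Since $C_p\Pi=1$ and $C_pA_p\Pi=j$,

$$
\begin{aligned}
\dot{\tilde x}_p&=A_p\tilde x_p+B_pu+\kappa\operatorname{Im}\big(\Pi(2jh-\zeta)\big),\\
e&=r+\operatorname{Im}\zeta-C_p\tilde x_p,\qquad \dot e=\dot r+\operatorname{Re}\zeta-C_pA_p\tilde x_p .
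\end{aligned} \tag{11}
$$

The resonator thus adds a slowly varying sinusoid to the reference. Scaling or delaying a reference scales or delays the response of a reset loop. As a result, the averaged dynamics of the resonator are linear.

**Lemma 4.3.** *Let the original loop be regular. Suppose that the first harmonic $c$ of $h$ along $x_*$ is real and different from $1$, and put $\lambda=1/(1-c)$. For all small $\kappa>0$ the following hold.*

*(a) If $c<1$, the new loop is regular. Its antiperiodic error tends uniformly to $\lambda e_*$ as $\kappa\to0$.*

*(b) Start from rest with $r=\sin t$, and put $R=1+\zeta e^{-jt}$. Then*
$$1+|\zeta(\tau)|+|(x_R,\tilde x_p)(\tau)|\le K_*|R(t)|\qquad(0\le\tau\le t),$$
*where $K_*$ depends only on $c$ and $K_0$. If $c>1$, then $|R(t)|$ grows exponentially.*

*Proof:* Write $x=(x_R,\tilde x_p)$ and $r=a\sin t+p$ with $a\in\{0,1\}$. Put $R=a+\zeta e^{-jt}$, so that

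$$
\dot R=\kappa\big(a-R+2je^{-jt}h\big). \tag{12}
$$

We choose a small $\eta$, then a large multiple $L$ of $\pi$, and finally $\kappa$ so that $\theta=\kappa L$ is small. Constants denoted $K$ do not depend on these three choices.

*Step 1: averaging in the original loop.* We claim that there is $K_\eta$ with the following property for all large $L$. Every solution $x^o$ of the original loop with reference $\operatorname{Im}(Re^{jt})+\tilde p$, where $R$ is constant, satisfies

$$
\Big|\frac1L\int_s^{s+L}2je^{-jt}h\,dt-cR\Big|\le\eta\big(|R|+|x^o(s)|\big)+K_\eta\|\tilde p\| . \tag{13}
$$

Condition 1 bounds the left side by $K(|x^o(s)|/L+|R|+\|\tilde p\|)$. Take $M=2K/\eta$ and $L\ge M$. This bound gives (13) when $|x^o(s)|\ge M|R|$. For any fixed $\delta>0$, it also gives (13) when $\|\tilde p\|\ge\delta|R|$, with $K_\eta=K(1+1/\delta)$.

In the remaining case, divide the solution by $|R|$ and shift time by $\arg R$. Apply Condition 3 with bound $M$ and tolerance $\eta'$, which fixes $\delta$ and $L_0$. Use Condition 1 on the initial segment and at the excepted times. The nominal signal $|R|h_*(t+\arg R)$ has first harmonic $cR$. The left side of (13) is therefore at most $K(M+1)(\eta'+L_0/L)|R|$. Taking $\eta'$ small and then $L$ large proves the claim.

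*Step 2: one interval in the new loop.* On $[s,s+L]$, let
$$\dot\xi=A_p\xi+\kappa\operatorname{Im}\big(\Pi(2jh-\zeta)\big),\qquad\xi(s)=0.$$
By (11), $x^o=(x_R,\tilde x_p-\xi)$ solves the original loop, with the same $e$ and $h$. Its reference is $r+\operatorname{Im}\zeta-C_p\xi$, whose derivative is $\dot r+\operatorname{Re}\zeta-C_pA_p\xi$.

Let $N=|x(s)|+|R(s)|+a+\|p\|$, and let $S=\sup(|x|+|R|)$ on the interval. Then $|R-R(s)|+|\xi|\le K\theta(S+N)$. The reference of $x^o$ is therefore $\operatorname{Im}(R(s)e^{jt})+\tilde p$, with
$$\|\tilde p\|\le\|p\|+K\theta(S+N).$$
Condition 1 gives $S\le(2K_0+1)N+K\theta(S+N)$. For small $\theta$ it follows that

$$
S\le K_1N,\qquad K_1=2K_0+2 . \tag{14}
$$

Put $R_l=R(s+lL)$ and $X_l=|x(s+lL)|$. Condition 1 and (12)–(14) yield

$$
X_{l+1}\le\tfrac12X_l+K_1\big(|R_l|+a+\|p\|\big), \tag{15}
$$

$$
\begin{gathered}
R_{l+1}-a\lambda=(1-\theta/\lambda)(R_l-a\lambda)+\theta\Delta_l,\\
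|\Delta_l|\le2\eta\big(|R_l|+X_l+a\big)+(K_\eta+\eta)\|p\| .
\end{gathered} \tag{16}
$$

*Step 3: stability for $c<1$.* Here $\lambda>0$. Put $W_l=|R_l-a\lambda|+8\eta\theta X_l$. For small $\eta$ and $\theta$, (15) and (16) give

$$
W_{l+1}\le\Big(1-\frac\theta{2\lambda}\Big)W_l+\theta\big(K\eta a+K_\eta'\|p\|\big), \tag{17}
$$

with a constant $K_\eta'$ depending on $\eta$. Take $a=0$ and $p=r$. Then (17) and (14) give Condition 1 for the new loop.

*Step 4: convergence for $c<1$.* Take $a=1$, and first let $p=0$. Consider the map
$$(R,x)(s_0)\mapsto(R,-x)(s_0+\pi)$$
near $(\lambda,\lambda x_*(s_0))$. It involves one simple zero of $e$, so it is analytic in $(R,x,\kappa)$. It has the form of Lemma 4.2, with
$$\chi(R)=|R|\,x_*(s_0+\arg R),\qquad \bar\varphi(R)=\pi(1-R/\lambda).$$
That lemma gives Condition 2, the limit $\lambda e_*$, and a neighbourhood $U$ independent of $\eta$, $L$ and $\kappa$.

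Now let $\|p\|$ be small. By (14)–(17), every solution eventually satisfies $|R(t)-\lambda|\le K\eta$ and $|x(t)|\le K$. The time needed depends only on a bound for the initial state.

For large $t=s_0+k\pi$, apply Step 2 on $[t-L,t]$. The reference of $x^o$ is within $K(\eta+\theta)+\|p\|$ of $\lambda\sin t$. Condition 3 for the original loop places $(R(t),(-1)^kx(t))$ in $U$, provided that $\eta$ is small, $L$ is large and $\theta$ is small.

All later samples therefore lie in $U$. There the half-period map contracts, and $p$ perturbs it by $O(\|p\|)$. For fixed $\kappa$, the samples approach the fixed point geometrically up to an error $O(\|p\|)$. Since the zero of $e$ is simple, this gives Condition 3.

*Step 5: the response from rest.* Now $a=1$, $p=0$, $R_0=1$ and $X_0=0$.

Suppose $c<1$, and let $d_l$ be the distance from $R_l$ to the real segment joining $1$ and $\lambda$. As long as these distances are at most $\frac12\min(1,\lambda)$, (15) bounds $X_l$ in terms of $K_1$ and $\lambda$. Then (16) gives $d_{l+1}\le(1-\theta/\lambda)d_l+K\eta\theta$. By induction, $d_l\le K\lambda\eta$ for all $l$ when $\eta$ is small.

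Suppose $c>1$, so that $\lambda<0$, and put $Y_l=|R_l-\lambda|$. We claim that $Y_l\ge1+|\lambda|$ and $X_l\le4K_1Y_l$. Both inequalities hold for $l=0$. They imply $|R_l|+1\le2Y_l$, so for small $\eta$, (16) gives
$$Y_{l+1}\ge\Big(1+\frac{\theta}{2|\lambda|}\Big)Y_l .$$
Also (15) gives $X_{l+1}\le4K_1Y_l$, which closes the induction. Finally, $|R_l|\ge Y_l/(1+|\lambda|)$.

In both cases, (b) holds at the sampling times. Step 2 extends it to the times between them. ∎

### 4.3. Open-loop to closed-loop with two reset states

**Theorem 4.4.** *Let the plant be stable, of relative degree at least two, with $P(j\omega)\ne0$. Let $\lambda_1,\lambda_2,\eta>0$. For each of (a) and (b) there are UQS controllers $\mathcal R_1,\mathcal R_2$ with the same open-loop data and a stable base-linear loop. Each has order at most nine and two reset states, with reset values in $\{0,\pm\frac13\}$.*

*(a) Both loops are regular at $\omega$, and their steady-state errors satisfy*
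$$|e_i(t)-\lambda_i\sin\omega t|\le\eta\quad\text{for all }t,\qquad i=1,2 .$$

*(b) The first loop is as in (a). In the second, the peaks of the error grow exponentially when $r=\sin\omega t$ is applied from rest.*

*In all these loops, the response from rest to $\sin\omega t$ exists for all time.*

*Proof:* We first build two weak loops whose responses differ slightly. We then amplify the difference with a resonator that is common to both.

Let $\psi$ be the antiperiodic response of $P$ to the signal (7) with $J=1$ and $t_0=0$. That signal contains every odd harmonic and $P$ has finitely many zeros, so Lemma 3.3 applies. Choose $V=V_{0,b}$ such that

$$
\operatorname{Im}V(j)\ne0,\qquad\big((s^2+1)V\psi\big)(0)\neq0 . \tag{18}
$$

By Lemma 4.1(b), the loops with controllers $\varepsilon\mathcal S_A$ and $\varepsilon\mathcal S_B$ are regular for small $\varepsilon>0$. Their errors are
$$\sin t-\varepsilon J_i\,\psi(t-t_i),\qquad i=A,B .$$
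As $\varepsilon\to0$, the reset instants $t_i$ tend to $0$ and both jumps $J_i$ tend to $m(\pi)\operatorname{Im}V(j)\neq0$.

Let $G_A,G_B$ be the first harmonics of $g$ in these two loops. We claim that $G_A\ne G_B$. Otherwise (9) would give $J_A=J_B$ and $t_A=t_B$, and the two errors would coincide. By (8) we would then have

$$
0=(v+\ddot v)(t_A)=-\varepsilon J_A\big((s^2+1)V\psi\big)(0),
$$

contrary to (18).

Add the same resonator (10) to both controllers, with $h=\alpha g+\beta e$ and $\alpha,\beta\in\mathbb C$. The resulting controllers are UQS and have orders eight and nine. By Theorem 3.2 they have the same open-loop data. In the weak loops, the first harmonics of $h$ are
$$\alpha'G_i+\beta,\qquad\text{where }\alpha'=\alpha-\varepsilon P(j)\beta .$$
Since $G_A\neq G_B$, these two numbers can be prescribed freely. We prescribe the pair

$$
c_1=1-\frac1{\lambda_1},\qquad c_2=\begin{cases}1-1/\lambda_2&\text{for (a)},\\[2pt] 1+1/(2\lambda_1)&\text{for (b)}.\end{cases}
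$$

There are two ways to assign $c_1,c_2$ to $A,B$. The corresponding values of $\beta$ sum to $c_1+c_2<2$. Choose an assignment with $\operatorname{Re}\beta<1$, and let $\mathcal R_i$ be the controller that receives $c_i$.

In the base-linear loop, $y$ and $g$ decay autonomously. At $\kappa=0$, its only eigenvalues outside the open left half-plane are the simple ones at $\pm j$. By (10) and (11) they move to $j+\kappa(\beta-1)+O(\kappa^2)$ and its conjugate. The base-linear loop is therefore stable for small $\kappa$.

Take $\varepsilon$ small and then $\kappa$ small. Lemma 4.3(a) gives part (a), and the assertion about the first loop in (b).

It remains to treat the responses from rest. By (11) and Lemma 4.3(b),
$$|\tilde x_p(t)|\le\big(K\varepsilon+O(\kappa)\big)K_*|R(t)|,$$
with $K$ and $K_*$ independent of $\varepsilon$. We may thus arrange that $(\dot e,e)$, viewed as a complex number, stays within $|R|/4$ of $Re^{jt}$. As $|R|\ge1/K_*$, the zeros of $e$ are simple and cannot accumulate. The solution therefore exists for all time.

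The relative change of $R$ over a half period is $O(\kappa)$, so the peak of $|e|$ on each half period is at least $|R|/2$. For $c_2>1$, Lemma 4.3(b) gives exponential growth. ∎

### 4.4. Rescaling the error of a given loop

The same ambiguity surrounds every regular loop that produces higher harmonics.

**Theorem 4.5.** *Let the plant be as in Theorem 4.4. Let $\mathcal R$ give a loop that is regular at $\omega$, and suppose that $e_*$ is not a pure sinusoid. For all $\lambda,\eta>0$ there is a controller with four more reset states and the same open-loop data as $\mathcal R$, whose loop is regular at $\omega$ and has a steady-state error uniformly within $\eta$ of $\lambda e_*$.*

*Proof:* Let $t_0$ be a zero of $e_*$. Choose $V=V_{0,b}$ by Lemma 3.3 with $\psi=e_*$. Attach both $\mathcal S_A$ and $\mathcal S_B$ to the loop, which remains regular by Lemma 4.1(a).

By (8) and (9), $g_A-g_B$ has a nonzero first harmonic along the antiperiodic solution. Choose $\alpha$ so that $h=\alpha(g_A-g_B)$ has first harmonic $1-1/\lambda$, and apply Lemma 4.3(a).

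By Theorem 3.2, $h$ vanishes in every open-loop sinusoidal steady state, and its base-linear transfer function is zero. The added branch therefore leaves the data unchanged. ∎

### 4.5. Quadratically stable loops

Stability in Theorems 4.4 and 4.5 was proved directly, and we do not claim that those loops satisfy the $H_\beta$ condition. A variant of the construction shows that a quadratic certificate does not remove the ambiguity.

**Theorem 4.6.** *Let the plant be as in Theorem 4.4, and let $\lambda,\eta>0$. There are UQS controllers with one and five reset states, respectively, that have the same open-loop data and give UQS closed loops. For $r=\sin\omega t$, the error of every solution of the first loop eventually stays within $\eta$ of $\sin\omega t$. The second loop has a locally exponentially stable antiperiodic two-reset solution whose error is within $\eta$ of $\lambda\sin\omega t$.*

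*Proof:* Both controllers contain a copy of the plant, with state $\hat x_p$, driven by the total controller output. Put

$$
\hat r=e+C_p\hat x_p,\qquad v_0=-\frac2{(s+1)^2}\hat r,\qquad\dot g_0=-g_0,\qquad g_0^+=v_0 .
$$

The only reset state here is $g_0-v_0$. The first controller is $u=\varepsilon g_0$. The second also contains $\mathcal S_A$ and $\mathcal S_B$, driven by $e$, and the resonator (10) with $h=\alpha(g_A-g_B)$. We take $V=V_{1,b}$ from Lemma 3.3, with $t_0=0$ and $\psi$ as in the proof of Theorem 4.4. Note that $V(j)=0$.

The only feedback inside either controller has gain $O(\varepsilon)$, so both are UQS for small $\varepsilon$. Their data agree as in Theorem 4.5. In closed loop, $\hat x_p-x_p$ decays autonomously and $\hat r-r\to0$. The first loop is thus a UQS cascade, and eventually $e=\sin t+O(\varepsilon)$.

For the second loop, use (11) and (12), with $\hat x_p-x_p$ as a coordinate. First set $\kappa=0$ and hold $R$ near $\lambda$. At $\varepsilon=0$, the half-period map of the remaining states has a fixed point with a block triangular Schur Jacobian. This fixed point persists analytically in $(R,\varepsilon)$. Its reset instant $t_0(R,\varepsilon)$ equals $-\arg R$ at $\varepsilon=0$.

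Along this solution $v_0=\cos t$. Hence $g_0$ is a fixed multiple of the unit-jump signal (7), multiplied by $\cos t_0$. The filter $V$ removes the sinusoid $\operatorname{Im}(Re^{jt})$ from $e$. By (8) and (9), the first harmonic of $g_A-g_B$ is therefore $\varepsilon G_0\cos t_0\,e^{-jt_0}$, for a constant $G_0\ne0$. With $\alpha=(\lambda-1)/(\varepsilon G_0)$ we obtain

$$
\bar\varphi(R)=\pi\big(1-R+(\lambda-1)\cos t_0\,e^{-jt_0}\big).
$$

At $\varepsilon=0$, this expression vanishes at $R=\lambda$ and has Jacobian $-\pi\operatorname{diag}(1,1/\lambda)$. For small $\varepsilon>0$ it has a nearby zero with Hurwitz Jacobian. Fix such an $\varepsilon$. Lemma 4.2 gives the required solution for small $\kappa$.

For quadratic stability, set $r=0$. Apply the shift used in (11) to the series connection of $P$ and $V$. That is, if this connection has matrices $A_s,B_s$, add $\operatorname{Im}\big((jI-A_s)^{-1}B_s\zeta/P(j)\big)$ to its state. Since $V(j)=0$, the signal $v$ and its first three derivatives depend only on the shifted state.

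Let $X$ collect all states except $\zeta$. These form a UQS cascade, perturbed by terms of size $O(\kappa)(|X|+|\zeta|)$. A suitably scaled quadratic form $Q$ for the cascade satisfies

$$
\frac d{dt}\big(Q(X)+|\zeta|^2\big)\le-|X|^2-2\kappa|\zeta|^2+K\kappa|X|\big(|X|+|\zeta|\big).
$$

The right side is negative definite for small $\kappa$, and resets do not increase $Q(X)+|\zeta|^2$. ∎

## 5. Analysis for loop-shaping

Accuracy is measured in [1] by the prediction error ratio, $\mathrm{PER}=|\text{true}-\text{predicted}|/\text{predicted}$. Call a *predictor* any rule that assigns a positive number to $P$, $\omega$ and the open-loop data.

**Corollary 5.1.** *Fix $P$ and $\omega$ as in Theorem 4.4, and fix $\delta>0$. Consider the loops that are regular at $\omega$, have two reset states and a stable base-linear loop, and in which the higher harmonics of the error sum to a signal of peak at most $\delta$ times the fundamental amplitude. Over this class, no predictor of the peak error is correct to within a finite factor, and every predictor has $\sup\mathrm{PER}\ge1$. The same holds for the RMS error.*

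*Proof:* For small $\eta$, both loops of Theorem 4.4(a) belong to the class. Their true errors $p_1<p_2$ can have an arbitrarily large ratio, and they receive the same prediction $\hat p$. One of the ratios $\hat p/p_1$ and $p_2/\hat p$ is at least $\sqrt{p_2/p_1}$. Moreover,
$$\max_i\frac{|p_i-\hat p|}{\hat p}\ge\frac{p_2-p_1}{p_2+p_1}.$$
Let $p_2/p_1\to\infty$. ∎

Any overestimate, however large, has $\mathrm{PER}<1$, so this worst case carries no information. In particular, for the general controllers of [1], there is no bound on the PER that tends to zero with the harmonic content of the error. This holds even when the two-reset assumption is satisfied exactly.

The results suggest three guidelines.

- In the single-reset-state class of Section 3.1, the inaccuracy of a two-reset prediction comes from the formula used. The data are sufficient, which supports refinements such as [8, 9].
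- With several reset states, a guarantee needs further information, such as how the resets act on higher harmonics of the input. By (8), measuring more HOSIDFs or more frequencies does not supply it.
- The choice of realisation matters. The elements $\mathcal S_A$ and $\mathcal S_B$ have identical open-loop plots, yet exchanging them in Theorem 4.4(b) turns a stable loop into an unstable one.

These are worst-case statements. The constructions use a lightly damped resonator tuned to one frequency, and they do not imply that common designs are poorly predicted.

## 6. Conclusions

We have determined when the open-loop data of a reset controller suffice to predict its two-reset response to a sinusoid. They suffice within the usual class of controllers with one reset state. With two reset states, and any stable plant of relative degree at least two that does not vanish at the chosen frequency, they fix neither stability nor the error to within any finite factor. The ambiguity in the error persists under convergence, exactly two resets per period and arbitrarily small harmonics.

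Two questions remain. One is whether an unbounded gap can occur uniformly over a prescribed frequency band. The other is whether it can occur with quadratic stability and convergence from all initial states together, since Theorem 4.6 establishes only local stability of the periodic response.
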